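# Arbitrage bounds on basket options from calls of several maturities via linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cheapest super-replication of a European basket call, with weights of any sign, from bid and ask quotes of finitely many single-asset calls of several maturities. The assets may be rebalanced without cost at those maturities. For one maturity, Peña, Vera and Zuluaga gave a formula and a linear program (LP) of linear size. We show that the problem remains an exact LP of polynomial size, for any number of assets and dates, provided that each asset is quoted at no more than one maturity before that of the basket. This maturity may vary with the asset, and later maturities are unrestricted. The LP yields an explicit strategy and a formula in terms of one scalar martingale. Under a standard regularity condition its value is the sharp upper bound over all calibrated martingale models. With two earlier maturities per asset the problem becomes strongly NP-hard, and exact linear descriptions for $n$ assets can require $2^{\Omega(\sqrt n)}$ inequalities.

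## 1 Introduction

How expensive can a European basket call be, if we know the prices of vanilla calls on its $n$ constituents and assume only that there is no arbitrage? We consider this question when the vanilla calls have several maturities.

The question has two dual forms. One asks for the martingale model that matches the quotes and gives the basket its largest price. The other asks for the cheapest portfolio of quoted options that, together with trading in the assets, dominates the basket's payoff on every path.

The case in which all options expire with the basket is well understood. D'Aspremont and El Ghaoui [4] treated one or two quotes per asset, and Hobson, Laurence and Wang [10] treated positive weights and any number of strikes. Peña, Vera and Zuluaga [17, Theorems 8, 11, 13, 17] obtained a formula for weights of any sign, and an LP of linear size that accommodates bid-ask spreads; see also [18]. Neufeld, Papapantoleon and Xiang [16] give algorithms for more general one-period markets.

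With several maturities the problem becomes a multi-asset martingale transport problem [3, 6, 14]. Additional maturities can tighten the bounds [6, 20]. However, the direct LP works on a product grid whose size is exponential in $n$. Eckstein, Guo, Lim and Obłój [6] therefore use neural network approximations in higher dimensions. Hiew, Lim, Pass and Cruz de Souza [9] remove one dimension when $n=2$, and show that their reduction fails in general for $n\ge3$. We know of no earlier exact formulation of size polynomial in $n$ that uses quotes expiring before the basket.

Call a maturity *early* if it precedes that of the basket. We give such a formulation when each asset has at most one early maturity (Theorem 4). For $H$ dates and at most $m$ quotes per asset, its size is $O(n^2m^5+nm^3H)$. It gives a formula for the super-replication price (Theorem 5) and an optimal strategy (Theorem 8). For one maturity these reduce to the formula of [17] and to an LP of size $O(nm)$. We also prove that a second early maturity per asset makes the problem strongly NP-hard and rules out exact linear descriptions of polynomial size (Theorem 12).

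Our starting point is the splitting of a model according to the exercise event, which underlies [17] and goes back to Meilijson and Nádas [15]. We follow the conditional probability of that event through time. Martingales of conditional probabilities and their convex envelopes are familiar from [1], and envelope recursions are used for super-replication in [12]. Finite LPs on strike grids appear, for one asset, in [11]. The new points are that this one scalar process carries all the interaction between the assets, and that it can be confined without loss to a small set determined by the strikes.

Section 2 states the two problems and their duality. Section 3 treats one early maturity per asset and Section 4 treats two. Section 5 gives an example in which early quotes lower the bound of [17] by an arbitrarily large factor.

## 2 Arbitrage bounds with several maturities

The dates are $t=1,\dots,H$ and the interest rate is zero. The basket pays $(w\cdot S_T-K_0)^+$ at a date $T\le H$, where $w\in\mathbf R^n$ and $K_0\in\mathbf R$.

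For asset $i$ and date $t$, calls are quoted at the strikes in a finite, possibly empty, set $\mathcal K_{it}\subset\mathbf R_+$. Their bid and ask prices are $p^-_{itK}\le p^+_{itK}$. We assume that $0\in\mathcal K_{iT}$, so that a forward is quoted, and that $\sum_t|\mathcal K_{it}|\le m$ for each $i$.

A *model* is an $\mathbf R^n_+$-valued martingale $S=(S_1,\dots,S_H)$ in some filtration $(\mathcal F_t)$. It is *finite* if it takes finitely many values. Let $p(S)$ be the vector of prices $\mathbb E(S_{it}-K)^+$, $K\in\mathcal K_{it}$. The upper bound problem is

$$
U:=\sup\big\{\mathbb E(w\cdot S_T-K_0)^+ : S\text{ a model},\ p^-\le p(S)\le p^+\big\}.\tag{U}
$$

The quotes are *consistent* if (U) is feasible. For this it is enough that each asset has a model of its own, since these can be taken independent.

A portfolio $(z,y)$ consists of cash $z$ and positions $y_{itK}$ in the calls. Put

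$$
\varphi_{it}(x):=\sum_{K\in\mathcal K_{it}}y_{itK}(x-K)^+,\qquad
f_t(s):=\sum_{i=1}^n\varphi_{it}(s_i)-1_{\{t=T\}}(w\cdot s-K_0)^+ .
$$

Let $\mathcal P$ be the set of portfolios for which there are holdings $\Delta_t=\Delta_t(s_1,\dots,s_t)\in\mathbf R^n$ with

$$
z+\sum_{t=1}^Hf_t(s_t)+\sum_{t=1}^{H-1}\Delta_t\cdot(s_{t+1}-s_t)\ge0\quad\text{for all }s_1,\dots,s_H\in\mathbf R^n_+.\tag{1}
$$

The options on asset $i$ cost $c_i(y):=\sum_{t,K}\max\{p^+_{itK}y_{itK},\,p^-_{itK}y_{itK}\}$. The super-replication problem is

$$
D:=\inf\Big\{z+\sum_{i=1}^nc_i(y):(z,y)\in\mathcal P\Big\}.\tag{DU}
$$

The following duality is of a standard kind [2, 6]. We include a proof for our setting.

**Proposition 1** **(a)** *A portfolio $(z,y)$ belongs to $\mathcal P$ if and only if*

$$
z+y\cdot p(S)\ge\mathbb E(w\cdot S_T-K_0)^+\quad\text{for every finite model }S.\tag{2}
$$

**(b)** *If the quotes are consistent, then $U\le D<\infty$. Moreover, $U=D$ under either of the following conditions.*

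(i) *The shifted quotes $p^\pm+d$ are consistent for every sufficiently small vector $d$.*

(ii) *Each asset has a call of maturity $H$ with ask price zero.*

By (a), an unquoted date placed before all the others changes neither problem. After this section we therefore assume $T\ge2$.

The proof uses two lemmas. For a continuous function $f$ on $\mathbf R^n_+$ with finitely many affine pieces, define

$$
\operatorname{env}f(s):=\inf\{\mathbb Ef(Y): Y\ge0\text{ takes finitely many values},\ \mathbb EY=s\}.
$$

**Lemma 2** *The function $\operatorname{env}f$ is finite, convex and polyhedral on $\mathbf R^n_+$. Its epigraph is the closed convex hull of the epigraph of $f$.*

*Proof.* Since $f$ is Lipschitz on $\mathbf R^n_+$, it has an affine minorant there. By [19, Theorem 19.6], the closed convex hull is the epigraph of a polyhedral function $g$, finite on $\mathbf R^n_+$. Jensen's inequality gives $g\le\operatorname{env}f$.

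The point $(s,g(s))$ is a convex combination, with positive weights, of points $(v_k,\ell_k)$ with $\ell_k\ge f(v_k)$, plus finitely many recession directions $(r_j,\ell'_j)$ of the epigraphs of the pieces. Here $r_j\ge0$, and $\limsup_{\eta\downarrow0}\eta f(v_1+r_j/\eta)\le\ell_j'$ because $f$ is Lipschitz. For each $j$, move mass $\eta$ from $v_1$ to $v_1+r_j/\eta$. The resulting law has mean $s$. Letting $\eta\downarrow0$ gives $\operatorname{env}f(s)\le g(s)$. □

**Lemma 3** *Let $V_0\equiv-z$ and $V_H\equiv0$. Let $V_1,\dots,V_{H-1}$ be finite polyhedral convex functions on $\mathbf R^n_+$ such that*

$$
V_{t-1}\le f_t+V_t,\qquad t=1,\dots,H.\tag{3}
$$

*Then (1) holds for any choice of $\Delta_t\in-\partial V_t(s_t)$.*

*Proof.* Subgradients exist because $V_t$ is polyhedral [19, Theorem 23.10]. We have $\Delta_t\cdot(s_{t+1}-s_t)\ge V_t(s_t)-V_t(s_{t+1})$ and $f_t(s_t)\ge V_{t-1}(s_t)-V_t(s_t)$. The right-hand sides add up to $-z$. □

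*Proof of Proposition 1.* (a) Taking expectations in (1) gives (2). Conversely, put $V_H=0$ and $V_{t-1}=\operatorname{env}(f_t+V_t)$ for $t=H,\dots,2$. Concatenating nearly optimal laws gives finite models with $S_1=s$ for which $\mathbb E\sum_tf_t(S_t)$ is arbitrarily close to $f_1(s)+V_1(s)$. Thus (2) implies $-z\le f_1+V_1$, and Lemma 3 applies.

(b) Partition $\mathbf R^n_+$ into cells according to the signs of $w\cdot s-K_0$ and of all the $s_i-K$ with $K$ a quoted strike of asset $i$. Given a model $S$, let $\mathcal G_t$ be generated by the cells containing $S_1,\dots,S_t$. Then $\mathbb E[S_t\mid\mathcal G_t]$ is a finite model. It gives the same prices to the calls and the basket, since their payoffs are affine on each cell. So all models can be placed on one fixed finite tree, and (a) gives $U\le D$. Holding $|K_0|$ in cash and $|w_i|$ forwards on each asset shows that $D<\infty$.

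Let $U(d)$ be the value of (U) for the quotes $p^\pm+d$. This function is concave, because models can be mixed. It is finite at $0$ and has an affine majorant. By (a) and [19, Theorem 12.2],

$$
D=\inf_y\sup_d\big(U(d)-y\cdot d\big)=\lim_{\eta\downarrow0}\ \sup_{|d|\le\eta}U(d).
$$

Under (i), $U(\cdot)$ is continuous at $0$, so $U=D$.

Under (ii), take models on the fixed tree whose shifts tend to $0$ and whose values tend to $D$. Describe each by the probabilities $\lambda_\omega$ and the vectors $v_\omega=\mathbb E[S_H1_\omega]$ of the leaves $\omega$. Let $\lambda_\theta,v_\theta$ be their sums over the leaves below a node $\theta$. A call price at date $t$ equals $\sum_\theta(v_{\theta,i}-K\lambda_\theta)^+$, summed over the nodes of that date, and similarly for the basket. These expressions are continuous.

The forward quotes bound the $v_\omega$, so we may pass to a convergent subsequence. In the limit, (ii) forces $v_\omega=0$ whenever $\lambda_\omega=0$. Hence $S_t=v_\theta/\lambda_\theta$, on the nodes with $\lambda_\theta>0$, is a feasible model of value $D$. □

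## 3 Upper bound given one early maturity per asset

In this section we make the following assumption.

**(A)** *For each asset $i$ there is at most one date $t<T$ with $\mathcal K_{it}\ne\emptyset$.*

Denote this date by $t_i$, and put $t_i=1$ if there is none. The early and late strikes of asset $i$ are

$$
\mathcal E_i:=\mathcal K_{it_i},\qquad\mathcal L_i:=\bigcup_{t\ge T}\mathcal K_{it}.
$$

The exercise probabilities that we will need form the set

$$
Q:=\{0,1\}\cup\bigcup_{i=1}^n\Big\{\frac{x-b}{a-b}:\ a,b\in\mathcal L_i,\ x\in\mathcal E_i\text{ strictly between }a\text{ and }b\Big\}.\tag{4}
$$

Thus $|Q|\le2+nm^3$. We extend functions on $Q$ to $[0,1]$ by linear interpolation.

### 3.1 The linear program and a formula for its value

Besides $(z,y)$, the LP has three groups of variables. The first consists of the coefficients of the convex functions

$$
u_{it}(x)=\mu_{it}+\sum_{K\in\mathcal L_i}\mu_{itK}(x-K)^+,\qquad\mu_{itK}\ge0\text{ for }K>0,\tag{5}
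$$

on $\mathbf R_+$, for $T\le t\le H$. The second consists of numbers $\gamma_i(\tau)$, $\tau\in Q$. The third consists of numbers $h_t(\tau)$, $\tau\in Q$, $1<t<T$. We also put

$$
u_{i,H+1}:=0,\qquad h_1(\tau):=-z,\qquad h_T(\tau):=K_0\tau .
$$

For $\tau\in[0,1]$ and $\alpha,\beta\ge0$ let

$$
\begin{aligned}
\Gamma_i(\tau,\alpha,\beta)&:=\mu_{iT}+\sum_{K\in\mathcal L_i}\mu_{iTK}\big[(\alpha-\tau K)^++(\beta-(1-\tau)K)^+\big]-w_i\alpha,\\
F_i(\tau,\alpha,\beta)&:=\varphi_{it_i}(\alpha+\beta)+\Gamma_i(\tau,\alpha,\beta).
\end{aligned}
$$

If $\alpha=\tau a$ and $\beta=(1-\tau)b$, then $\Gamma_i=\tau\,(u_{iT}(a)-w_ia)+(1-\tau)\,u_{iT}(b)$. One should think of $\tau$ as the probability of exercise seen from date $t_i$, and of $a$ and $b$ as the expected prices of the asset with and without exercise.

Let $N_i(\tau)$ be the set of $(\alpha,\beta)\in\mathbf R^2_+$ that satisfy at least two of the three conditions

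$$
\alpha\in\tau\mathcal L_i,\qquad\beta\in(1-\tau)\mathcal L_i,\qquad\alpha+\beta\in\mathcal E_i .
$$

It has at most $|\mathcal L_i|^2+2|\mathcal L_i||\mathcal E_i|\le m^2$ elements. Write $f^\infty$ for the final slope of a piecewise linear function $f$.

The constraints for asset $i$ are

$$
\begin{aligned}
u_{it}(K)&\le\varphi_{it}(K)+u_{i,t+1}(K),&&K\in\mathcal L_i,\ T\le t\le H,\\
u_{it}^\infty&\le\varphi_{it}^\infty+u_{i,t+1}^\infty,&&T\le t\le H,
\end{aligned}\tag{6}
$$

and

$$
\begin{aligned}
\gamma_i(\tau)&\le F_i(\tau,\alpha,\beta),&&\tau\in Q,\ (\alpha,\beta)\in N_i(\tau),\\
\max\{w_i,0\}&\le\varphi_{it_i}^\infty+u_{iT}^\infty .
\end{aligned}\tag{7}
$$

The assets are linked only through

$$
h_t\text{ is convex},\qquad h_t(\tau)\le h_{t+1}(\tau)+\sum_{i:\,t_i=t}\gamma_i(\tau),\qquad\tau\in Q,\ 1\le t<T.\tag{8}
$$

All these constraints are linear in the variables. In particular, convexity of $h_t$ amounts to $|Q|-2$ comparisons of consecutive slopes.

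**Theorem 4** *Assume (A). A portfolio $(z,y)$ belongs to $\mathcal P$ if and only if there are $u,\gamma,h$ satisfying (5)–(8). Consequently (DU) is equivalent to the linear program*

$$
\begin{array}{ll}
\min& z+p^+\cdot y^+-p^-\cdot y^-\\
\text{s.t.}& \text{(5)–(8)},\quad y=y^+-y^-,\quad y^+,y^-\ge0,
\end{array}\tag{9}
$$

*whose number of variables and constraints is*

$$
O\big((nm^2+T)|Q|+nmH\big)=O(n^2m^5+nm^3H).
$$

*If the quotes are consistent and satisfy (i) or (ii) of Proposition 1, then the value of (9) is the sharp bound $U$.*

For rational data, $D$ and an optimal portfolio, when one exists, can therefore be computed in polynomial time.

The block structure of (9) gives a formula. For a probability distribution $\rho$ on $Q$, define the one-asset quantity

$$
\nu_i(\rho):=\min\Big\{c_i(y)-\sum_{\tau\in Q}\rho(\tau)\gamma_i(\tau):\ \text{(5)–(7) hold for asset }i\Big\}.\tag{10}
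$$

**Theorem 5** *If (A) holds and the quotes are consistent, then each $\nu_i$ is finite and*

$$
D=\max\Big\{\sum_{i=1}^n\nu_i(\operatorname{law}\tau_{t_i})-K_0\,\mathbb E\tau_1\Big\},\tag{11}
$$

*where the maximum is over all martingales $(\tau_1,\dots,\tau_{T-1})$ with values in $Q$.*

**Remark 6** Suppose that only the basket's maturity is quoted, so that we may take $T=H=2$. Then $Q=\{0,1\}$ and $|N_i(\tau)|\le m$, so (9) has size $O(nm)$. Constraints (5)–(7) can be solved for $u$ exactly when

$$
\varphi_{iT}(x)\ge\max\{\gamma_i(0),\ \gamma_i(1)+w_ix\}\quad\text{for all }x\ge0 .
$$

For consistent quotes with $p^-=p^+=p$, problem (10) is then the dual of the one-asset LP in [17, Lemmas 12 and 14], with its objective scaled by $w_i$. Hence (11) becomes [17, Theorem 13], which for $w\ge0$ reads

$$
\max_{\tau\in[0,1]}\Big\{\sum_{i=1}^nw_i\min_{K\in\mathcal K_{iT}}(p_{iTK}+\tau K)-\tau K_0\Big\}.\tag{12}
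$$

**Remark 7** Suppose that the strikes of each asset lie in $\{0,\delta_i,\dots,k\delta_i\}$ for some tick $\delta_i>0$. Then $Q$ consists of fractions with denominator at most $k$, so $|Q|\le k^2+1$. For fixed $k$, the size of (9) is linear in $n$.

### 3.2 The super-replicating strategy

Let $G_i(x,\tau):=\min\{\Gamma_i(\tau,\alpha,\beta):\alpha,\beta\ge0,\ \alpha+\beta=x\}$.

**Theorem 8** *Assume (A), and let $(z,y,u,\gamma,h)$ satisfy (5)–(8). Define*

$$
V_t(s):=\begin{cases}\displaystyle\min_{\tau\in[0,1]}\Big\{h_{t+1}(\tau)+\sum_{i:\,t_i\le t}G_i(s_i,\tau)\Big\},&1\le t<T,\\[3mm]
\displaystyle\sum_{i=1}^nu_{i,t+1}(s_i),&T\le t\le H.\end{cases}\tag{13}
$$

*Then any holdings $\Delta_t\in-\partial V_t(s_t)$ satisfy (1).*

The holdings thus depend only on current prices. Before date $T$, the assets interact only through a convex minimization in the single variable $\tau$.

The three theorems rest on three lemmas, which we prove in Section 3.4.

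**Lemma 9** *If (7) holds, then $\gamma_i(\tau)\le F_i(\tau,\alpha,\beta)$ for all $\tau\in[0,1]$ and $\alpha,\beta\ge0$.*

**Lemma 10** *Given $z$ and $\gamma$, system (8) has a solution $h$ if and only if every $Q$-valued martingale $(\tau_1,\dots,\tau_{T-1})$ satisfies*

$$
z+K_0\,\mathbb E\tau_1+\sum_{i=1}^n\mathbb E\gamma_i(\tau_{t_i})\ge0.\tag{14}
$$

**Lemma 11** *Assume (A). If $(z,y)\in\mathcal P$, then there are $u$ and $\gamma$ satisfying (5)–(7) such that (14) holds for every $Q$-valued martingale.*

*Proof of Theorem 8.* By (5), $\Gamma_i$ is convex and polyhedral on $[0,1]\times\mathbf R_+^2$. The functions $h_t$ are convex and polyhedral too. Partial minimization preserves both properties, so each $V_t$ is a finite polyhedral convex function. By Lemma 3 it remains to check (3).

The functions in (6) have kinks only in $\mathcal L_i$, and $0\in\mathcal L_i$. Hence $u_{it}\le\varphi_{it}+u_{i,t+1}$ on $\mathbf R_+$. This is (3) for $t>T$.

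For $t=T$, note that $\Gamma_i(0,0,x)=u_{iT}(x)$ and $\Gamma_i(1,x,0)=u_{iT}(x)-w_ix$. Trying $\tau=0$ and $\tau=1$ in (13) gives

$$
V_{T-1}(s)\le\sum_iu_{iT}(s_i)-(w\cdot s-K_0)^+\le f_T(s)+V_T(s).
$$

For $t<T$, let $\tau$ attain the minimum in $V_t(s)$. By (A), $f_t(s)=\sum_{i:\,t_i=t}\varphi_{it}(s_i)$. For these $i$, Lemma 9 gives $\varphi_{it}(s_i)+G_i(s_i,\tau)\ge\gamma_i(\tau)$. The inequalities (8) extend to $[0,1]$ by interpolation. Therefore

$$
f_t(s)+V_t(s)\ge h_t(\tau)+\sum_{i:\,t_i<t}G_i(s_i,\tau)\ge V_{t-1}(s),
$$

where for $t=1$ we use $h_1=-z=V_0$. □

*Proof of Theorem 4.* Sufficiency of (5)–(8) is Theorem 8. Necessity follows from Lemmas 11 and 10. Systems (5)–(6), (7) and (8) have sizes $O(nmH)$, $O(nm^2|Q|)$ and $O(T|Q|)$ respectively. The last assertion is Proposition 1(b). □

*Proof of Theorem 5.* Problem (10) is feasible: hold $\max\{w_i,0\}$ forwards, take $u_{it}=\varphi_{it}$, and take $\gamma_i=0$.

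To see that it is bounded, let $S$ match the quotes. Lemma 9 at $(\tau,\tau x,(1-\tau)x)$ gives

$$
\gamma_i(\tau)\le\varphi_{it_i}(x)+u_{iT}(x)-w_i\tau x .
$$

Put $x=S_{it_i}$ and take expectations. By (6) and Jensen's inequality, $\mathbb Eu_{iT}(S_{it_i})\le\sum_{t\ge T}\mathbb E\varphi_{it}(S_{it})$. So $c_i(y)-\gamma_i(\tau)\ge w_i\tau\,\mathbb ES_{iT}$, and $\nu_i$ is finite.

By Theorem 4 and Lemma 10,

$$
D=\inf_{(y,u,\gamma)}\ \max_{(\tau_t)}\Big\{\sum_i\big(c_i(y)-\mathbb E\gamma_i(\tau_{t_i})\big)-K_0\,\mathbb E\tau_1\Big\},
$$

where the infimum is over the polyhedron (5)–(7). The laws of $Q$-valued martingales form a polytope. The expression in braces is linear in the law, and convex and continuous in $(y,u,\gamma)$. We may therefore exchange the infimum and the maximum [19, Corollary 37.3.2]. The infimum then separates into the $n$ problems (10). □

### 3.3 Additional features

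Theorem 4 describes the set $\mathcal P$ itself, without reference to prices. Linear limits on the option positions and convex piecewise linear costs on them can thus be added to (9), and the formulation stays exact.

When (A) fails, the theorem still gives a valid hedge from an LP of polynomial size. Replace an asset that has several early maturities by one copy for each of them. Give each copy all the late quotes, and require the weights of the copies to sum to $w_i$. Since (7) is linear in the weights, they can be variables of the LP. A hedge in the enlarged market, applied to paths on which the copies coincide, is a hedge in the original market and costs no more there. The resulting bound is at least as good as any bound obtained by keeping one early maturity per asset. We do not claim that it is sharp.

### 3.4 Proofs of Lemmas 9, 10 and 11

*Proof of Lemma 9.* Consider the four families of planes

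$$
\tau=q\ \ (q\in Q),\qquad\alpha=\tau a\ \ (a\in\mathcal L_i),\qquad\beta=(1-\tau)b\ \ (b\in\mathcal L_i),\qquad\alpha+\beta=x\ \ (x\in\mathcal E_i).
$$

They include the boundary planes of $[0,1]\times\mathbf R^2_+$. They cut this set into pointed polyhedra, on each of which $F_i-\gamma_i$ is affine. It suffices to check the vertices and the recession directions of these polyhedra.

A vertex $(\tau,\alpha,\beta)$ lies on three planes with independent normals. Suppose that $\tau\notin Q$. Then $0<\tau<1$, so the vertex lies on no plane of the first family and on at most one plane of each other family. Hence

$$
\alpha=\tau a,\qquad\beta=(1-\tau)b,\qquad\tau a+(1-\tau)b=x
$$

for some $a,b\in\mathcal L_i$ and $x\in\mathcal E_i$. The normals $(-a,1,0)$, $(b,0,1)$ and $(0,1,1)$ have determinant $a-b$, so $a\ne b$. But then $\tau=(x-b)/(a-b)\in Q$, a contradiction.

So $\tau\in Q$. The $(\alpha,\beta)$-components of the three normals span $\mathbf R^2$, so at least two of the last three families occur. Thus $(\alpha,\beta)\in N_i(\tau)$, and (7) gives $F_i\ge\gamma_i$ at the vertex.

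A recession direction has the form $(0,d_1,d_2)$ with $d_1,d_2\ge0$. The slope of $F_i-\gamma_i$ along it equals the asymptotic slope

$$
(\varphi^\infty_{it_i}+u^\infty_{iT}-w_i)\,d_1+(\varphi^\infty_{it_i}+u^\infty_{iT})\,d_2,
$$

which is nonnegative by (7). □

*Proof of Lemma 10.* Write $g_t:=\sum_{i:\,t_i=t}\gamma_i$. If (8) holds, then $\mathbb Eh_t(\tau_t)\le\mathbb Eh_{t+1}(\tau_t)+\mathbb Eg_t(\tau_t)$. For $t<T-1$, Jensen's inequality gives $\mathbb Eh_{t+1}(\tau_t)\le\mathbb Eh_{t+1}(\tau_{t+1})$. Chaining these inequalities from $h_1=-z$ to $\mathbb Eh_T(\tau_{T-1})=K_0\,\mathbb E\tau_1$ gives (14).

Conversely, for $t=T-1,\dots,2$ let $h_t(\tau)$ be the minimum of $\mathbb E(h_{t+1}+g_t)(\tau')$ over $Q$-valued random variables $\tau'$ with mean $\tau$. This function is convex, has kinks only in $Q$, and satisfies (8). Start from $\tau_1=\tau\in Q$ and use the minimizing laws as transition probabilities. For this martingale, (14) reads $z+g_1(\tau)+h_2(\tau)\ge0$, which is (8) for $t=1$. □

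*Proof of Lemma 11.* For $t=H,\dots,T$ put $u_{it}:=\operatorname{env}(\varphi_{it}+u_{i,t+1})$. By Lemma 2, the vertices of its epigraph lie over points of $\mathcal L_i$. So $u_{it}$ has the form (5), and it satisfies (6).

We claim that for every $Q$-valued martingale and all maps $\alpha_i,\beta_i:Q\to\mathbf R_+$,

$$
z+K_0\,\mathbb E\tau_1+\sum_i\mathbb EF_i\big(\tau_{t_i},\alpha_i(\tau_{t_i}),\beta_i(\tau_{t_i})\big)\ge0.\tag{15}
$$

To prove this we build a model. Fix $\eta\in(0,\frac12)$ and put $\tau'_t:=\eta+(1-2\eta)\tau_t$. Let $A$ be an event whose conditional probability given $\tau_1,\dots,\tau_{T-1}$ is $\tau'_{T-1}$. Define

$$
X_i:=\frac{\alpha_i(\tau_{t_i})}{\tau'_{t_i}}\,1_A+\frac{\beta_i(\tau_{t_i})}{1-\tau'_{t_i}}\,1_{A^c},\qquad S_{it}:=\mathbb E[X_i\mid\tau_1,\dots,\tau_t]\quad(t<T).
$$

Since $\mathbb P(A\mid\tau_1,\dots,\tau_{t_i})=\tau'_{t_i}$, we have $S_{it_i}=\alpha_i(\tau_{t_i})+\beta_i(\tau_{t_i})$.

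Conditionally on $\tau_1,\dots,\tau_{T-1}$ and $1_A$, let $(S_{it})_{t\ge T}$, $i=1,\dots,n$, be independent nonnegative martingales with finitely many values and with means $X_i$. By the definition of the envelopes, they can be chosen so that the conditional expectation of $\sum_{t\ge T}\varphi_{it}(S_{it})$ is at most $u_{iT}(X_i)+\eta$.

Then $S$ is a finite model, with $A$ revealed at date $T$. Apply (2) and the inequality $(w\cdot S_T-K_0)^+\ge(w\cdot S_T-K_0)1_A$. By (A), the only early payoff of asset $i$ is $\varphi_{it_i}$, so

$$
\begin{aligned}
0&\le z+K_0\,\mathbb P(A)+\sum_i\mathbb E\big[\varphi_{it_i}(S_{it_i})+u_{iT}(X_i)-w_iX_i1_A\big]+n\eta\\
&=z+K_0\,\mathbb E\tau'_1+\sum_i\mathbb EF_i\big(\tau'_{t_i},\alpha_i(\tau_{t_i}),\beta_i(\tau_{t_i})\big)+n\eta .
\end{aligned}
$$

As $F_i$ is continuous, letting $\eta\downarrow0$ proves (15).

Now put $\gamma_i(\tau):=\inf_{\alpha,\beta\ge0}F_i(\tau,\alpha,\beta)$ for $\tau\in Q$. Inequality (15) for constant martingales shows that these infima are finite. The first line of (7) holds by definition. The second follows from finiteness, by letting $\alpha\to\infty$ and $\beta\to\infty$ separately. Taking the infimum over the maps $\alpha_i,\beta_i$ in (15) gives (14). □

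## 4 Upper bound given two early maturities per asset

We now show that "one" cannot be replaced by "two" in (A). Let $U_0$ denote the bound (12), which uses only the quotes of maturity $T$.

**Theorem 12** *Let $T=H=3$, $w=(1,\dots,1)$, $K_0=n/2$ and $m=21$.*

**(a)** *It is NP-hard to distinguish $U=U_0$ from $U\le U_0-1/(48n^3)$. This holds for consistent quotes with $p^-=p^+$ and $U=D$, and for rational data whose numerators and denominators are bounded by a polynomial in $n$.*

**(b)** *For infinitely many $n$ there are strikes such that every linear system whose solution set projects onto $\mathcal P$ has $2^{\Omega(\sqrt n)}$ inequalities.*

Part (b) uses no complexity assumption. Both parts come from one construction.

### 4.1 A family of markets

Let $N\ge3$. Let $\mathcal I$ be a family of subsets of $\{1,\dots,N\}$ of sizes one, two or three that contains all singletons. Put

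$$
M:=N+2,\qquad\varepsilon:=\frac1{2(N+1)},\qquad\pi_a:=1-\frac a{N+1}\quad(a=0,\dots,N+1).
$$

There is one asset for each $b\in\{0,\dots,N+1\}$ and one for each $I\in\mathcal I$, so $n=M+|\mathcal I|$.

Each random vector $\xi\in\{-1,1\}^N$ with mean zero defines a *reference model*:

- Date 1 reveals $\xi$.
- Date 2 reveals $R\in\{1,\dots,N+1\}$, with $\mathbb P(R>a\mid\xi)=\pi_a+\varepsilon\xi_a$ for $1\le a\le N$. These numbers lie in $[0,1]$ and are nonincreasing in $a$. Unconditionally, $R$ is uniform.
- Date 3 reveals an event $B$ with $\mathbb P(B\mid\xi,R)=R/M$.

Put $X_I:=1+\sum_{a\in I}1_{\{R>a\}}$, so that $1\le X_I\le R$. The terminal prices are

$$
S_{b3}=M\,1_B,\qquad S_{I3}=\frac{MX_I}{R}\,1_B .
$$

They lie in $\{0\}\cup[1,M]$. With $\bar x_I:=1+\sum_{a\in I}\pi_a$, the martingale property gives

$$
S_{b2}=R,\qquad S_{I2}=X_I,\qquad S_{I1}=\bar x_I+\varepsilon\sum_{a\in I}\xi_a .
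$$

We quote the following strikes, where $a_j$ is the $j$-th smallest element of $I$ and $k=|I|$.

| Asset | Date 1 | Date 2 | Date 3 |
|---|---|---|---|
| $b$ | none | $b,\ b+\frac12,\ b+1$ | $0,\ \frac12,\ 1,\ M$ |
| $I$ | $\bar x_I+\varepsilon\ell$ for $\ell=-k,\dots,k$ | $1,\ \frac32,\ 2,\dots,k+1$ | $0,\ \frac12,\ 1,\ M$, and $jM/a_j$ for $j\le k$ |

No asset has more than 21 quotes. For each $I$, choose a law $\vartheta_I$ that is the law of $\sum_{a\in I}\xi_a$ for some mean-zero $\xi$, which may depend on $I$. Price the calls on asset $I$ in the corresponding reference model, and those on asset $b$ in any reference model.

The prices at dates 2 and 3 do not depend on these choices, and those at date 1 are linear in $\vartheta_I$. Each asset has a model, so the quotes are consistent. The date-3 calls with strike $M$ have price zero, so $U=D$ by Proposition 1.

The inequality $(\sum_is_i-n/2)^+\le\sum_i(s_i-\frac12)^+$ is an equality in every reference model. Hence

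$$
U\le U_0=\sum_ip_{i,3,1/2}.
$$

We use three elementary facts about a call price function $C(K)=\mathbb E(X-K)^+$ with $X\ge0$:

- If $C(K)=0$, then $X\le K$.
- If $C(K)=C(0)-K$, then $X\ge K$.
- If the prices at $K_1<K_2<K_3$ are collinear, then $X$ has no mass in $(K_1,K_3)$, and the slope is $-\mathbb P(X\ge K_3)$.

It follows that *every* model matching the quotes has these properties:

1. $S_{i3}\in\{0\}\cup[1,M]$ for every asset, and $S_{b3}\in\{0,M\}$.
2. $S_{b2}\notin(b,b+1)$, and the event $C_b:=\{S_{b2}\ge b+1\}$ has probability $\pi_b$.
3. $S_{I2}$ has the law of $X_I$, and $Z_I:=(S_{I1}-\bar x_I)/\varepsilon$ has law $\vartheta_I$.

**Lemma 13** *If a model matches the quotes and gives the basket the price $U_0-\delta$, then*

$$
\mathbb E\Big|Z_I-\sum_{a\in I}Z_{\{a\}}\Big|\le96M^2\delta\qquad\text{for all }I\in\mathcal I .
$$

*Proof.* Let $A:=\{\sum_iS_{i3}>n/2\}$ and $A_i:=\{S_{i3}\ge1\}$. By property 1,

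$$
\delta=\sum_i\mathbb E\big[(S_{i3}-\tfrac12)^+-(S_{i3}-\tfrac12)1_A\big]=\sum_i\mathbb E\big[|S_{i3}-\tfrac12|\,1_{A\triangle A_i}\big].
$$

Hence $\sum_i\mathbb P(A\triangle A_i)\le2\delta$, and $\mathbb E[S_{i3}1_{A^c}]\le2\delta$ for each $i$. Put $Y:=M\,\mathbb P(A\mid\mathcal F_2)$. Since $S_{b2}=M\,\mathbb P(A_b\mid\mathcal F_2)$,

$$
\sum_b\mathbb E|Y-S_{b2}|\le2M\delta.\tag{16}
$$

Fix $I$ and $j\le|I|$. Write $X=S_{I2}$, $a=a_j$ and $\kappa=j/a\in[1/N,1]$. Let $p^*$ be the price of the date-3 call on asset $I$ with strike $\kappa M$. Jensen's inequality gives

$$
\mathbb E(X-\kappa Y)^+\le\mathbb E(S_{I3}-\kappa M1_A)^+\le p^*+2\delta.\tag{17}
$$

For $0\le y\le M$ we have the identity

$$
(x-\kappa y)^+=(x-\kappa M)^++\kappa\int_0^M1_{\{x>\kappa\theta\}}1_{\{y\le\theta\}}\,d\theta .
$$

Apply it to $(X,Y)$, and replace $Y$ by $S_{b2}$ for $\theta\in(b,b+1)$. This changes that part of the integral by at most $|Y-S_{b2}|$. By (16) and property 2,

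$$
\mathbb E(X-\kappa Y)^+\ge\mathbb E(X-\kappa M)^++\kappa\int_0^M\mathbb P\big(\{X>\kappa\theta\}\setminus C_{\lfloor\theta\rfloor}\big)\,d\theta-2\kappa M\delta .
$$

In a reference model, $p^*=\mathbb E(X_I-\kappa R)^+$. There the events $\{X_I>\kappa\theta\}$ and $\{R>\theta\}$ are nested, because $X_I$ is a nondecreasing function of $R$. The same identity and property 3 give

$$
p^*=\mathbb E(X-\kappa M)^++\kappa\int_0^M\big(\mathbb P(X>\kappa\theta)-\pi_{\lfloor\theta\rfloor}\big)^+d\theta .
$$

Combining the last two displays with (17), we obtain

$$
\int_0^M\Big[\mathbb P\big(\{X>\kappa\theta\}\setminus C_{\lfloor\theta\rfloor}\big)-\big(\mathbb P(X>\kappa\theta)-\pi_{\lfloor\theta\rfloor}\big)^+\Big]d\theta\le\frac{2\delta}\kappa+2M\delta\le4M\delta .
$$

The integrand is nonnegative. For $\theta\in(a,a+1)$ we have $\kappa\theta\in(j,j+1)$. There $\{X>\kappa\theta\}=\{X>j\}$, an event of probability $\pi_a=\mathbb P(C_a)$. It follows that $\mathbb P(\{X>j\}\setminus C_a)\le4M\delta$, and so $\mathbb P(\{X>j\}\triangle C_a)\le8M\delta$.

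Since $X=1+\sum_{j=1}^{|I|}1_{\{X>j\}}$, summing over $j$ gives

$$
\mathbb E\Big|S_{I2}-1-\sum_{a\in I}1_{C_a}\Big|\le8|I|M\delta .
$$

Condition on $\mathcal F_1$ and divide by $\varepsilon$. With $\zeta_a:=(\mathbb P(C_a\mid\mathcal F_1)-\pi_a)/\varepsilon$, this yields

$$
\mathbb E\Big|Z_I-\sum_{a\in I}\zeta_a\Big|\le16|I|M^2\delta .
$$

Apply this to $I$ and to each of its singletons, and use $|I|\le3$. □

### 4.2 Proof of Theorem 12

(a) The set splitting problem asks whether $\{1,\dots,N\}$ has a two-colouring under which no set of a given family is monochromatic. It is NP-complete for sets of sizes two and three [8, Problem SP4]. Let $\mathcal I$ consist of the given sets and the singletons. Let $\vartheta_I$ be uniform on $\{-1,1\}$ when $|I|$ is odd, and the point mass at $0$ when $|I|=2$.

The date-3 price of asset $I$ at strike $K$ is $\mathbb E(X_I-KR/M)^+$. From this and the formulas above, all strikes and prices have numerators and denominators bounded by a polynomial in $N$.

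If $\sigma\in\{-1,1\}^N$ is a valid colouring, take $\xi=\pm\sigma$ with equal probabilities. This one reference model matches all the quotes, so $U=U_0$.

Otherwise, consider any model that matches the quotes and has value $U_0-\delta$. Almost surely the signs $Z_{\{a\}}$ are constant on one of the given sets $I$, and for that set $|Z_I-\sum_{a\in I}Z_{\{a\}}|\ge2$. Lemma 13 gives $2\le96M^2|\mathcal I|\delta$, so $\delta\ge1/(48n^3)$.

(b) Let $\mathcal I$ consist of all singletons and pairs, so that $n=\Theta(N^2)$. The cut polytope $\mathrm{CUT}_N$ is the convex hull of the vectors $(1_{\{\sigma_a\ne\sigma_b\}})_{a<b}$ for $\sigma\in\{-1,1\}^N$. For $x\in[0,1]^{\binom N2}$, let $\vartheta_{\{a,b\}}$ give mass $x_{ab}$ to $0$ and mass $(1-x_{ab})/2$ to each of $\pm2$. The prices $p(x)$ are affine in $x$, while $\mathcal P$ and $U_0$ do not depend on $x$.

If $x\in\mathrm{CUT}_N$, there is a symmetric random vector $\xi$ with $\mathbb P(\xi_a\ne\xi_b)=x_{ab}$. Its reference model shows that $U=U_0$.

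Conversely, suppose that $U=U_0$. A matching model of value $U_0-\delta$ defines a point $x'\in\mathrm{CUT}_N$ by $x'_{ab}=\mathbb P(Z_{\{a\}}+Z_{\{b\}}=0)$. Since $x_{ab}=\mathbb P(Z_{\{a,b\}}=0)$, Lemma 13 gives $|x_{ab}-x'_{ab}|\le48M^2\delta$. As $\delta$ can be taken arbitrarily small, $x\in\mathrm{CUT}_N$. Using $U=D$, we conclude that

$$
\mathrm{CUT}_N=\Big\{x\in[0,1]^{\binom N2}:\ z+p(x)\cdot y\ge U_0\ \text{ for all }(z,y)\in\mathcal P\Big\}.
$$

Suppose that $\mathcal P$ is the projection onto the leading coordinates of a set $\{v:Wv\ge e,\ W'v=e'\}$ with $r$ inequalities. By LP duality, the condition involving $\mathcal P$ holds if and only if there are $\lambda\in\mathbf R^r_+$ and $\lambda'$ with

$$
W^{\mathrm T}\lambda+W'^{\mathrm T}\lambda'=(1,p(x),0),\qquad e\cdot\lambda+e'\cdot\lambda'\ge U_0 .
$$

Thus $\mathrm{CUT}_N$ is the projection of a linear system with $r+1+N(N-1)$ inequalities. Every such system has at least $(3/2)^{N-1}$ inequalities. This is the bound of Kaibel and Weltge [13], which sharpens [7], for the correlation polytope on $N-1$ variables. That polytope is linearly isomorphic to $\mathrm{CUT}_N$ [5]. Hence $r\ge(3/2)^{N-1}-N^2$. □

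## 5 An example

A single early quote per asset can change the bound substantially. Take two assets, $T=H=2$, the basket $(S_{12}+S_{22}-1)^+$, and a number $q\in(0,1)$.

For both assets, let the date-2 calls with strikes $0,\frac12,1$ have prices $q,\frac q2,0$. Each terminal price is then $1$ with probability $q$ and $0$ otherwise. Formula (12) gives $U_0=q$.

Now add, for asset $i$, a date-1 call with strike $q$ and price $e_i$, where $0\le e_2\le e_1\le q(1-q)$. We claim that

$$
U=D=q-(e_1-e_2).
$$

For a hedge of this cost, buy the forward on asset 1, sell the early call on asset 1, and buy the early call on asset 2. Also hold the two date-2 calls with strike $1$, which cost nothing. At date 1 the first three positions are worth

$$
\min\{s_{11},q\}+(s_{21}-q)^+\ge\min\{s_{11},s_{21}\}.
$$

They therefore pay for one unit of the cheaper asset. At date 2, this unit and the call on the other asset dominate the basket.

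For a model of this value, reveal at date 1 an event of probability $q$. Put $S_{i1}=q+e_i/q$ on that event and $S_{i1}=q-e_i/(1-q)$ off it. Then put $S_{i2}=1_{\{Y\le S_{i1}\}}$, where $Y$ is an independent uniform variable on $[0,1]$. This model matches the quotes and prices the basket at $\mathbb E\min\{S_{11},S_{21}\}=q+e_2-e_1$.

For $e_1=q(1-q)$ and $e_2=0$, the sharp bound is $q^2$. The single-maturity bound exceeds it by the factor $1/q$, which is arbitrarily large.
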